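# Global Poincaré–Bendixson Limit Sets in Multi-Agent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Czechowski and Piliouras proved a Poincaré–Bendixson theorem for follow-the-regularized-leader (FoReL) learning in binary games where each player is influenced by at most one other. Their theorem covers trajectories that stay away from the boundary of the strategy space. We show that on a cycle of three or more players without dominant strategies these trajectories have measure zero, and we remove the restriction. In cyclic games with arbitrary payoffs and smooth, steep regularizers, every trajectory tends to a rest point, a periodic orbit, or a heteroclinic cycle of pure profiles. For analytic regularizers, including that of the replicator dynamics, the Poincaré–Bendixson property holds on the closed strategy space for every graph of indegree at most one. For cyclic games we also determine the limit sets of the time averages. Each is a point or a Shapley polygon, and an explicit threshold decides which polygons occur. Finally, we identify the limit set and the long-run social welfare of almost every trajectory.

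## 1 Introduction

Learning agents need not reach an equilibrium. They may cycle [12, 16], and two players with three strategies each can already behave chaotically [17]. One would therefore like to know which features of a game keep its long-run behavior simple for all payoffs.

Czechowski and Piliouras [5] found such a feature in the interaction graph. If every player has two strategies and at most one predecessor, FoReL limit sets resemble those of planar flows. Their proof uses the theorem of Mallet-Paret and Smith [15], so it requires the cumulative payoff differences to stay bounded. It says nothing about a trajectory along which some probability comes arbitrarily close to zero, although this is what typically happens in their simulations of cyclic games. Three questions remain:

- Are the limit sets simple for all trajectories?
- Which kinds of cycling occur at the boundary?
- What does a typical trajectory do, and what welfare does it attain?

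**Our approach and results.** In Section 3 we classify the limit sets of all trajectories of binary cyclic games (Theorem 2). We then obtain the Poincaré–Bendixson property on the closed strategy space for all graphs of indegree at most one (Theorem 3). One case of Theorem 3 uses analytic regularizers; for other regularizers we prove a weaker statement in that case. Neither theorem assumes generic payoffs.

Call a player *unhappy* at a pure profile if she is not best responding. Each trajectory of a cyclic game without dominant strategies has an eventual number $k$ of unhappy players. We show that an unbounded trajectory cannot keep returning to a bounded region, and that after rescaling it approaches a single self-similar solution determined by $k$. That solution expands exactly when $k<\kappa$, where $\kappa$ is the expected number of unhappy players at the mixed Nash equilibrium.

Section 4 shows that each positive $k<\kappa$ of the right parity gives one polygon of time averages, and that no other polygons occur (Theorem 4). With at least three players, almost every trajectory is unbounded and has $k\le1$ (Theorem 5). In Section 5 this proves two convergence statements that were observed numerically in [5].

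**Related work.** Apart from [5], the closest global results concern three players. Gaunersdorfer and Hofbauer [9] related replicator time averages to the Shapley polygon of Jordan's game [12]. Kleinberg et al. [14] proved convergence to the boundary cycle in a one-parameter family, and Fujimoto et al. [8] studied FoReL in three-player matching games. Flokas et al. [7] used volume preservation to show that mixed equilibria are never asymptotically stable.

Recent results for many players are local. Biggar and Papadimitriou [3] give a spectral stability test for a prescribed cycle of pure profiles, and show that a cycle closed under better replies is a replicator attractor. Abbadi et al. [1] give a payoff condition for asymptotic stability under FoReL. Our class of games is narrower than theirs, but we treat all initial conditions.

Several of our tools are borrowed. The count of unhappy players is the discrete Lyapunov function of [15], and its use with planar projections follows [6, 15]. Our rescaling is a version of the link between time averages and best-response dynamics in [9, 11]. Lemma 3 uses the extreme-ray argument of Choquet and Deny [4]. Positivity of exterior powers is a known feature of cyclic systems, see [2].

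## 2 Preliminaries

### 2.1 Binary games of indegree at most one

Each of $N$ players has strategies $\alpha_0,\alpha_1$, and $x_i$ is the probability that player $i$ uses $\alpha_0$. The interaction graph is weakly connected and has no loops. Each player $i$ has at most one predecessor $\hat\imath$, so
$$u_i(\alpha_0;x_{\hat\imath})-u_i(\alpha_1;x_{\hat\imath})=a_ix_{\hat\imath}+b_i ,$$
with $a_i=0$ if there is no predecessor. Following predecessors leads from every player to the same *root vertex* or to the same *root cycle*. The game is *cyclic* if the whole graph is a cycle.

### 2.2 Follow-the-regularized-leader equations

A *regularizer* is a function $h_i\in C^2(0,1)$ with $h_i''>0$, $h_i'(0^+)=-\infty$ and $h_i'(1^-)=+\infty$. Its choice map $Q_i=(h_i')^{-1}$ is an increasing $C^1$ diffeomorphism from $\mathbb R$ onto $(0,1)$. The FoReL equations are
$$\dot z_i=a_ix_{\hat\imath}+b_i,\qquad x_i=Q_i(z_i).\tag{1}$$
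The entropic regularizer, which is real analytic, gives the replicator dynamics. A trajectory is *bounded* if $z(t)$ is bounded for $t\ge0$.

Put $Q_i(-\infty)=0$ and $Q_i(+\infty)=1$, and let infinite coordinates stay fixed. This extends (1) to a flow on $[0,1]^N$. The flow is continuous: the functions $\int_0^t(a_ix_{\hat\imath}+b_i)$ are uniformly Lipschitz, and as initial points converge, their limits solve the limiting equation, whose solution is unique.

**Lemma 1.** *Suppose that, as $t\to\infty$, $x_j(t)$ is eventually monotone or tends to $0$ or $1$. Then $x_i(t)$ is eventually monotone for every descendant $i$ of $j$. The same holds as $t\to-\infty$.*

*Proof.* For a successor $i$ of $j$, the quantity $a_ix_j(t)+b_i$ is eventually nonnegative or eventually nonpositive. Now use induction. ∎

Call the root cycle *responsive* if $a_ix+b_i$ changes sign in $(0,1)$ for each of its players. If there is a root vertex, or the root cycle is not responsive, or one of its players starts at a pure strategy, then Lemma 1 shows that the trajectory converges.

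### 2.3 Limit sets

We write $\omega(x)$ for the set of accumulation points of $x(t)$ in $[0,1]^N$ as $t\to\infty$.

**Definition 1.** The dynamics have the *global Poincaré–Bendixson property* if, for every $x\in[0,1]^N$, the set $\omega(x)$ is a rest point, a periodic orbit, or a union of rest points and orbits connecting them.

The property studied in [5] asks this only of bounded trajectories.

**Theorem 1** (Mallet-Paret and Smith [15]). *Let $\dot z_i=f_i(z_{i-1},z_i)$, $i\in\mathbb Z/n$, be a $C^1$ system on $\mathbb R^n$ with finitely many rest points and $\partial f_i/\partial z_{i-1}\ne0$ everywhere. The limit set of a bounded forward orbit has one of the three forms above. A periodic orbit has at most two Floquet multipliers on the unit circle, counted with algebraic multiplicity.*

### 2.4 Cyclic games and unhappy players

On a responsive cycle with players $1,\dots,n$, let $p$ be the fully mixed Nash equilibrium. After translating the $z_i$ and renaming strategies, (1) becomes
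$$\dot z_i=a_i\big(Q_{i-1}(z_{i-1})-p_{i-1}\big),\qquad a_i>0,\quad Q_i(0)=p_i,\quad z_0=\Delta z_n.\tag{2}$$
Here $\Delta=\pm1$ is the sign of the product of the original $a_i$. Player $0$ is player $n$, with her strategies interchanged if $\Delta=-1$. In that case $p_0=1-p_n$ and $Q_0(z)=1-Q_n(-z)$. We extend every $y\in\mathbb R^n$ by $y_{i+n}=\Delta y_i$. The flow of (2) is denoted by $\phi_t$, and its only rest point is $0$.

Player $i$ is *happy* at $y$ if $y_{i-1}y_i>0$, and *unhappy* if $y_{i-1}y_i<0$. If no coordinate vanishes, the signs of $y$ define a pure profile, and the number $U(y)$ of unhappy players counts those who are not best responding. Always $(-1)^U=\Delta$, and we call integers of this parity *admissible*. The mean of $U$ over pure profiles drawn from $p$ is
$$\kappa=\sum_{i=1}^n\big[p_{i-1}(1-p_i)+(1-p_{i-1})p_i\big]\in(0,n).$$

The function $U$ extends to a locally constant function on the open set
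$$\mathcal R=\{y:\ y_i=0\Rightarrow y_{i-1}y_{i+1}<0\}.$$
Let $\mathcal R_k=\{y\in\mathcal R:U(y)=k\}$. The projection $\pi y=(y_1,y_2)$ does not vanish on $\mathcal R$.

A *feedback curve* is a continuous curve in $\mathbb R^n\setminus\{0\}$, defined on an open interval, such that $y_i$ strictly increases while $y_{i-1}>0$ and strictly decreases while $y_{i-1}<0$. Nonzero solutions of (2) and differences of distinct solutions are examples. We need the counting principle of [15] in this generality.

**Lemma 2.** *Let $y$ be a feedback curve.*

*(a) Zeros of coordinates are isolated. If $y_i(t)=0$, player $i$ is unhappy just before $t$ and happy just after.*

*(b) $U(y(t^+))\le U(y(t^-))$, with equality exactly when $y(t)\in\mathcal R$.*

*(c) While $y$ is in $\mathcal R$, coordinates change sign at their zeros, and the zeros of $y_{i-1}$ and $y_i$ strictly alternate.*

*(d) If $y$ stays in the closure of $\mathcal R_k$, then it stays in $\mathcal R_k$.*

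*Proof.* Take a maximal block $y_{j+1}(t)=\dots=y_{j+r}(t)=0$. By induction on $l\le r$, the coordinate $y_{j+l}$ has the sign of $y_j$ just after $t$ and that of $(-1)^ly_j$ just before. This gives (a).

The block makes $r$ players happy, and changes the status of player $j+r+1$ only if $r$ is odd. Its contribution to the change in $U$ is therefore negative, unless $r=1$ and $y_jy_{j+2}<0$, when it is zero. This gives (b).

In $\mathcal R$, player $i$ becomes unhappy at each zero of $y_{i-1}$ and happy at each zero of $y_i$, which gives (c). In (d), $U=k$ whenever no coordinate vanishes, so (b) applies. ∎

Every nonzero solution thus eventually stays in one $\mathcal R_k$. We call $k$ its *index*.

If $0<k<n$, a solution that stays in $\mathcal R_k$ on a half-line has infinitely many zeros there in every coordinate. Otherwise, by (c), all signs are eventually constant. In forward time, choose a happy player $i-1$ with an unhappy successor. Then $|z_{i-1}|$ increases, so $|z_i|$ decreases at a rate bounded below, which is impossible. In backward time exchange the two roles.

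## 3 The global Poincaré–Bendixson theorem for games

We begin with cyclic games.

**Theorem 2.** *FoReL has the global Poincaré–Bendixson property in every binary cyclic game, for all regularizers. If the game is responsive, a nonzero solution of (2) with index $k$ satisfies exactly one of the following.*

1. *It is bounded, and $\omega(x)$ is $\{p\}$ or an interior periodic orbit.*
2. *$k=0$, and $x(t)$ converges to a strict Nash equilibrium.*
3. *$0<k\le\kappa$ and $|z(t)|\to\infty$. There is a cyclic sequence of at most $2n$ pure profiles $v^j$, depending only on the game and $k$, such that $\omega(x)$ contains all $v^j$ and lies in the union of the faces spanned by consecutive pairs $v^j,v^{j+1}$. On such a face, every mixed coordinate moves monotonically from its value in $v^j$ to its value in $v^{j+1}$.*

*In case 3 with $k=1$, $\omega(x)$ is the cycle $\Gamma$ of $2n$ edges through the pure profiles with exactly one unhappy player.*

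The proof takes four lemmas. In all of them, $k$ is admissible and $0<k<n$.

### 3.1 The dynamics at infinity

At large scale, (2) becomes the *relay system*
$$\dot Z_i=a_i\big(\mathbf 1[Z_{i-1}>0]-p_{i-1}\big)\quad\text{wherever }Z_{i-1}\ne0.\tag{3}$$
A *$k$-wave* is a Lipschitz solution of (3) on an open interval, with values in $\mathcal R_k$, whose coordinates have infinitely many zeros towards both ends.

**Lemma 3.** *There is a number $\lambda=\lambda_k>0$, with $\operatorname{sgn}(\lambda-1)=\operatorname{sgn}(\kappa-k)$, such that the following hold.*

*(a) There is at most one $k$-wave, up to the changes $Z\mapsto c^{-1}Z(cs+s_0)$ with $c>0$. It satisfies $Z(\lambda s+\beta)=\lambda Z(s)$ for some $\beta$, where $s\mapsto\lambda s+\beta$ advances the zeros of each coordinate by two places.*

*(b) If $k<\kappa$, every solution of (3) in $\mathcal R_k$ with infinitely many zeros in forward time is unbounded.*

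*Proof.* *Step 1: equations for the zeros.* By Lemma 2 we can label the zeros of a wave as $s_i^m$, with $0\le i\le n$ and $m\in\mathbb Z$, so that $s_{i-1}^m<s_i^m<s_{i-1}^{m+1}$ and $Z_i>0$ on $(s_i^m,s_i^{m+1})$ for even $m$. Player $i$ is unhappy exactly on the intervals $(s_{i-1}^m,s_i^m)$, that is, when the label of her latest zero is one less than her predecessor's. Summing around the cycle gives
$$s_n^m=s_0^{m+k}.\tag{4}$$
Integrating (3) over $(s_i^m,s_i^{m+1})$ gives
$$s_{i-1}^{m+1}=(1-\theta)s_i^m+\theta s_i^{m+1},\qquad \theta=\begin{cases}p_{i-1},&m\text{ even},\\1-p_{i-1},&m\text{ odd}.\end{cases}\tag{5}$$
The gaps $\ell_i^m=s_i^{m+1}-s_i^m$ consequently satisfy
$$\ell_{i-1}^{m+1}=(1-\theta)(\ell_i^m+\ell_i^{m+1}).\tag{6}$$

Let $\mathcal C$ be the cone of solutions of (4)–(5) with nonnegative gaps, modulo additive constants. The zeros determine the wave, so for uniqueness it suffices to show that $\mathcal C$ contains at most one ray.

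*Step 2: extreme rays.* Row $0$ of a solution determines the other rows. Iterating (5) expresses $s_0^m$ as a combination of $s_0^{m+k-n},\dots,s_0^{m+k}$ with positive coefficients. As $0<k<n$, this recurrence can be solved in both directions. Hence $\mathcal C$ is finite dimensional. It is closed, convex and pointed, so it is generated by its extreme rays.

Iterating (6) in the same way gives a constant $C$ such that, on $\mathcal C$,
$$\ell_0^{m\pm1}\le C\ell_0^m.\tag{7}$$
Let $\Sigma$ be the shift $m\mapsto m+2$, which acts invertibly on solutions. If $s\in\mathcal C$, then both $\Sigma s$ and $C^2s-\Sigma s$ lie in $\mathcal C$, by (6) and (7). On an extreme ray we therefore have
$$s_i^{m+2}=\lambda s_i^m+\beta$$
for some $\lambda>0$ and $\beta$.

*Step 3: the case $\lambda=1$.* Normalize $\beta=1$. Then (4) and (6) give $\ell_i^0=p_i$ and $\ell_i^1=1-p_i$. By (5),
$$s_i^1-s_{i-1}^1=(1-p_{i-1})p_i,\qquad s_i^2-s_{i-1}^2=p_{i-1}(1-p_i).$$
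So the ray is unique. Summing these identities over $i$ and using (4) gives $k=\kappa$.

*Step 4: the case $\lambda=\mu^2\ne1$, with $\mu>0$.* Translate so that $\beta=0$. Then $(\lambda-1)s_i^m\ge0$, so $s_i^m=\operatorname{sgn}(\lambda-1)\,\mu^mw_i^{m\bmod2}$ with nonnegative vectors $w_i\in\mathbb R^2$. Equations (4)–(5) become $w_n=\mu^kX^kw_0$ and $w_i=B_iw_{i+1}$, where
$$B_i=\begin{pmatrix}1&\mu^{-1}\\\mu^{-1}&1\end{pmatrix}\begin{pmatrix}1-p_i&0\\0&p_i\end{pmatrix},\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Thus $w_0$ is fixed by the positive matrix $G(\mu)=\mu^kB_0\cdots B_{n-1}X^k$. Its Perron root must be $1$, and $\mu$ determines the ray. Expanding the product gives
$$\operatorname{tr}G=\mathbb E_p\big[\mu^{k-U}\big],\qquad\det G=\Delta\,\mu^{2k}(1-\mu^{-2})^n\prod_{i=1}^np_i(1-p_i).$$

Let $\psi(\vartheta)$ be the logarithm of the Perron root of $G(e^\vartheta)$. It is analytic. It is also convex, being the limit of the convex functions $l^{-1}\log\operatorname{tr}G(e^\vartheta)^l$ (cf. [13]). It tends to $+\infty$ at both ends, because $|\det G|$ does. Since $\det G$ vanishes to order $n\ge2$ at $\mu=1$, the trace formula gives
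$$\psi(0)=0,\qquad\psi'(0)=k-\kappa.$$
If $k=\kappa$, then $\psi$ has no other zero, and we put $\lambda_k=1$. Otherwise it has exactly one other zero $\vartheta$, whose sign is that of $\kappa-k$, and we put $\lambda_k=e^{2\vartheta}$. In both cases there is at most one extreme ray, which proves (a).

*Step 5: proof of (b).* Relations (4)–(7) hold for large $m$. By (7) and interlacing, the arrays $(s_i^{m+2l}-s_0^{2l})/\ell_0^{2l}$ are entrywise bounded as $l\to\infty$. Their limit points are nonzero elements of $\mathcal C$. Hence $\ell_0^{2l+2}/\ell_0^{2l}\to\lambda_k>1$, and the gaps are unbounded. Between consecutive zeros a coordinate consists of two linear pieces with slopes bounded away from zero, so $Z$ is unbounded. ∎

**Lemma 4.** *Let $z^\nu:[0,\infty)\to\mathcal R_k$ solve (2), and suppose $R_\nu=|z^\nu(t_\nu)|\to\infty$. Along a subsequence,*
$$Z^\nu(s)=R_\nu^{-1}z^\nu\big(\max\{0,t_\nu+R_\nu s\}\big)$$
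*converges locally uniformly to a function $Z$. Let $J$ be the component of $\{Z\ne0\}$ containing $0$. On $J\cap(0,\infty)$, $Z$ solves (3), stays in $\mathcal R_k$, and has infinitely many zeros in forward time. If the points $z^\nu(0)$ are bounded, then $Z|_J$ is a $k$-wave.*

*Proof.* The vector field is bounded, so the Arzelà–Ascoli theorem gives $Z$. Near a point $s>0$ with $Z_{i-1}(s)\ne0$, the unscaled coordinate tends to $\pm\infty$, and $\dot Z_i^\nu$ converges uniformly to the value in (3). So $Z$ is a feedback curve on $J\cap(0,\infty)$, and it lies in $\mathcal R_k$ by Lemma 2(d).

Suppose its signs were constant near the right end of $J$. A happy player keeps $Z$ away from the origin, so that end is $+\infty$. But then the coordinate of an unhappy player reaches zero, a contradiction.

If $z^\nu(0)$ is bounded, then $Z$ vanishes at every finite limit point of $-t_\nu/R_\nu$. The argument then applies on all of $J$, with happy and unhappy exchanged at the left end. ∎

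Near a zero of $Z_i$ we have $Z_{i-1}\ne0$, so there $Z_i^\nu\to Z_i$ in $C^1$, with nonzero limiting slope. Zeros of $Z_i^\nu$ therefore converge one for one to zeros of $Z_i$.

### 3.2 Unbounded trajectories do not return

For a solution in $\mathcal R_k$, let $t_m$ be the successive times at which $z_1$ crosses zero upwards. We call $[t_m,t_{m+1}]$ a *lap* and $\rho_m=|z_2(t_m)|$ an *amplitude*.

Under $\pi$, the first half of a lap is an arc in the right half-plane from the negative to the positive vertical half-axis. The second half returns through the left half-plane. Disjoint arcs of this kind in one half-plane are nested, which gives the following property.

> **(N)** Let two laps have initial and final amplitudes $\rho,\rho'$ and $\bar\rho,\bar\rho'$. If their first halves have disjoint projections, and so do their second halves, then $\rho-\bar\rho$ and $\rho'-\bar\rho'$ have the same nonzero sign.

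Fix a solution $z$ of index $k$, and shift time so that $z(t)\in\mathcal R_k$ for $t\ge0$. Let $\Omega$ be its limit set in $\mathbb R^n$. By Lemma 2(d), every nonzero solution in $\Omega$ stays in $\mathcal R_k$. Its laps are indexed by $\mathbb Z$, and each is a limit of laps of $z$.

**Lemma 5.** *A nonzero solution $w$ in $\Omega$ is periodic with constant amplitudes, or has strictly monotone amplitudes.*

*Proof.* Suppose $\pi w(t+\tau)=\pi w(t)$ for some $t$ and $\tau>0$. We claim that $w$ has period $\tau$. If not, then neither does $z$, and $z(\cdot+\tau)-z$ eventually stays in some $\mathcal R_j$. By Lemma 2(d), $w(\cdot+\tau)-w$ always lies in $\mathcal R_j$, where $\pi$ does not vanish. This proves the claim.

If corresponding halves of two consecutive laps meet in projection, we obtain a period that moves each lap to the next. Otherwise (N) shows that all differences $\rho_{m+1}-\rho_m$ have the same nonzero sign. ∎

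**Lemma 6.** *If $z$ is unbounded, then $|z(t)|\to\infty$.*

*Proof.* There are $R_0,c>0$ with the following property.

> **(F)** If the maximum $H$ of $|z|$ on a lap exceeds $R_0$, then both amplitudes of the lap are at least $cH$, and at some time in the lap all coordinates have modulus at least $cH$.

If not, take laps violating this with $H\to\infty$ and $c\to0$, and apply Lemma 4 at their maxima. A subsequence of the rescaled laps converges to a lap of a wave. That lap has positive amplitudes and only finitely many zeros of coordinates, a contradiction. By taking limits, (F) also holds for nonzero solutions in $\Omega$.

Assume $\Omega\ne\emptyset$. Since $z$ is unbounded, $\Omega$ contains a nonzero point. Hence $\underline\rho=\liminf\rho_m$ is finite, whereas $\limsup\rho_m=\infty$ by (F).

We first show that $\Omega$ contains no periodic solution $w$ of amplitude $\bar\rho>\underline\rho$. By (F), there are times $T_\nu\to\infty$ at which all $|z_i|$ exceed $\max|w|$. For every $\tau$, the count $U(z(t)-w(t+\tau))$ equals $k$ at each $T_\nu$, so it never drops after $T_1$. Thus $\pi z(t)$ avoids $\pi w(\mathbb R)$ for $t>T_1$. By (N), the sign of $\rho_m-\bar\rho$ is eventually constant, which is false.

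Now fix $R>\underline\rho$. For infinitely many $m$ we have $\rho_m\le R<\rho_{m+1}$, and by (F) the corresponding points $z(t_{m+1})$ are bounded. A limit point gives a nonzero solution $w^+$ in $\Omega$ with
$$\rho_{-1}(w^+)\le R\le\rho_0(w^+).$$
By Lemma 5 and the previous paragraph, its amplitudes strictly increase. They tend to infinity, since a finite limit would give, by (F), a solution in $\Omega$ with constant amplitudes above $R$. Also by (F), $w^+$ is bounded in backward time.

In the same way, the indices with $\rho_m>R\ge\rho_{m+1}$ give a solution $w^-$ that is bounded in forward time and whose amplitudes tend to infinity in backward time.

For any $\tau$, property (F) now shows that $U(w^+(t)-w^-(t+\tau))=k$ at arbitrarily large positive times and at arbitrarily large negative times. So this count never drops, and $\pi w^+(\mathbb R)$ is disjoint from $\pi w^-(\mathbb R)$. By (N), $\rho_m(w^+)-\rho_m(w^-)$ has constant sign. But it tends to $\pm\infty$ as $m\to\pm\infty$, a contradiction. ∎

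*Proof of Theorem 2.* By Section 2.2 it suffices to consider nonzero solutions of (2).

If $k=0$, all $|z_i|$ eventually increase, and hence do so at rates bounded below. This is case 2. If $k=n$, all $|z_i|$ eventually decrease, so $z$ converges to the rest point $0$.

Let $0<k<n$. If $z$ is bounded, Theorem 1 applies. An orbit homoclinic to $0$ would have amplitudes tending to zero in both directions, which Lemma 5 excludes. This gives case 1.

If $z$ is unbounded, then $|z(t)|\to\infty$ by Lemma 6. Put $L_m=t_{m+1}-t_m$. By Lemmas 3 and 4, there is exactly one $k$-wave $W$ that has $[0,1]$ as a lap, $L_m\to\infty$, and
$$z(t_m+L_ms)/L_m\to W(s)\tag{8}$$
locally uniformly on the interval of $W$. In particular,
$$L_{m+1}/L_m\to\lambda_k.\tag{9}$$
Since $L_m\to\infty$, we get $\lambda_k\ge1$, that is, $k\le\kappa$.

Let the $v^j$ be the successive sign patterns of $W$ during a lap. Each player switches twice per lap, so there are at most $2n$ of them. By (8) they belong to $\omega(x)$.

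Any point of $\omega(x)$ is a subsequential limit of $x(t_m+L_ms_m)$ with $s_m\to s\in[0,1]$. Its $i$th coordinate is pure, as prescribed by the sign of $W_i(s)$, whenever $W_i(s)\ne0$. So the point lies in one of the stated faces. As $W(s)\in\mathcal R$, each free player of that face has a pure predecessor. Her coordinate $z_i$, if finite, therefore moves at constant nonzero speed in the stated direction. Every orbit in the face is thus a vertex or connects two vertices.

If $k=1$, only the one unhappy player switches at each step, so the faces are the $2n$ edges of $\Gamma$. The switching coordinate passes through every value in $(0,1)$ in the limit, so $\omega(x)=\Gamma$. ∎

### 3.3 Graphs of indegree at most one

**Theorem 3.** *Consider a binary game with arbitrary payoffs on a weakly connected graph of indegree at most one.*

*(a) For real analytic regularizers, FoReL has the global Poincaré–Bendixson property.*

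*(b) For arbitrary regularizers, $\omega(x)$ has one of the forms in Definition 1, except possibly when the motion on the root cycle tends to an interior periodic orbit, of period $T$. In that case every orbit in $\omega(x)$ is $T$-periodic or connects two $T$-periodic orbits. For bounded trajectories only periodic orbits occur.*

The difficulty in (a) is that a player off the cycle might drift slowly back and forth along a family of periodic orbits. The next lemma rules this out.

We use the center manifold theorem [10] in the following form. For every $K$, a smooth local diffeomorphism has a $C^K$ center manifold at a fixed point. This manifold contains all nearby fixed points, and its Taylor coefficients are uniquely determined. Every orbit converging to the fixed point is exponentially close to an orbit on the manifold.

**Lemma 7.** *Let $P$ be an analytic local diffeomorphism fixing $0$. Suppose $DP(0)$ has no eigenvalue on the unit circle, except possibly a simple eigenvalue $1$. Let $y_m=P^m(y_0)\to0$. There is a class $\mathcal E$ of convergent real sequences such that:*

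1. *the coordinates of $y_m$ belong to $\mathcal E$;*
2. *a $C^\infty$ function of finitely many members, defined near their limit, is again a member;*
3. *if $(\zeta_{m+1}-\zeta_m)\in\mathcal E$, then $\zeta\in\mathcal E$, or $\zeta_m\to+\infty$, or $\zeta_m\to-\infty$.*

*Proof.* If $y_m\to0$ exponentially, take the class of exponentially convergent sequences.

Otherwise the center manifold is a curve. The map induced on it is not formally the identity. To see this, solve the hyperbolic components of $P(y)=y$ by the analytic implicit function theorem. If the induced map were formally the identity, the remaining scalar analytic equation would hold to all orders, hence identically. The center manifold would then consist of fixed points, and $y_m$ would converge exponentially.

Let $r_m$ be the center coordinate of $y_m$. The shadowing orbit is nonzero and the ratios of its consecutive terms tend to $1$. Exponentially small errors are therefore $O(|r_m|^K)$ for every $K$. Hence $y_m$ and $r_{m+1}$ have asymptotic power series in $r_m$. After a change of sign, $r_m>0$ for large $m$ and
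$$r_{m+1}=r_m-cr_m^d+\cdots,\qquad c>0,\quad d\ge2.$$
In particular, $r_m$ is of exact order $m^{-1/(d-1)}$.

Let $\mathcal E$ consist of the sequences with an asymptotic power series in $r_m$ to all orders. Properties 1 and 2 hold. For property 3, put $g_m=\zeta_{m+1}-\zeta_m$. If its series has a nonzero term of degree below $d$, then $g_m$ eventually has one sign and is not summable, so $\zeta_m\to\pm\infty$.

Otherwise we use
$$r_{m+1}^j-r_m^j=-cj\,r_m^{j+d-1}+\cdots.$$
For each $K\ge d$, this lets us choose, term by term, a polynomial $q$ with $q(0)=0$ and $g_m=q(r_{m+1})-q(r_m)+O(r_m^K)$. Summing from $m$ to infinity gives $\zeta_m=\zeta_\infty+q(r_m)+O(r_m^{K-d+1})$. So $\zeta\in\mathcal E$. ∎

*Proof of Theorem 3.* By Section 2.2 we may assume that there is a responsive root cycle and that its players start fully mixed. They evolve autonomously, so Theorem 2 applies to them.

Suppose they do not tend to a periodic orbit. Then along every orbit in $\omega(x)$ their coordinates are monotone. By Lemma 1, such an orbit converges in both time directions, so it is a rest point or connects rest points.

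Suppose now that they tend to a periodic orbit of period $T$. Along an orbit in $\omega(x)$, their coordinates are $T$-periodic. If $x_{\hat\jmath}$ is $T$-periodic, then $z_j$ is infinite or is the sum of a $T$-periodic and a linear function. So $x_j$ is $T$-periodic, or tends to a pure strategy in each time direction. In the latter case all descendants of $j$ converge in both directions, by Lemma 1. This case cannot arise from a bounded trajectory. Induction along the graph proves (b).

For (a), let $P$ be the second-return map of the root cycle to a local hyperplane section of the periodic orbit. Let $\tau_m$ be the corresponding return times of the trajectory. By Theorem 1, the first-return map has at most one eigenvalue on the unit circle, which must be $\pm1$. So Lemma 7 applies to $P$.

Call player $j$ *settled* if $(z_j(\tau_m))\in\mathcal E$. The players on the cycle are settled. Suppose all ancestors of $j$ are settled and $z_j$ is finite. Then $z_j(\tau_{m+1})-z_j(\tau_m)$ is a smooth function of their coordinates at time $\tau_m$, so it belongs to $\mathcal E$. Hence $j$ is settled or $z_j(\tau_m)\to\pm\infty$. In the second case $x_j(t)$ tends to a pure strategy, because speeds and the intervals between returns are bounded. All descendants of $j$ then converge by Lemma 1, as they also do when $z_j$ is infinite.

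It follows that $x(\tau_m)$ converges to a point $x^*$. As $\tau_{m+1}-\tau_m\to2T$, continuity of the flow shows that $x^*$ is periodic and that $\omega(x)$ is its orbit. ∎

**Remark 1.** For bounded trajectories, [5, Theorem 4] asserts a single periodic orbit also in the exceptional case of (b). The argument given there [5, Lemma 3] shows that each orbit in the limit set is periodic, but not that there is only one. Part (b) contains what that argument yields, and part (a) supplies uniqueness for analytic regularizers. We do not claim uniqueness for all $C^2$ regularizers.

## 4 From Geometry to Typical Outcomes and Social Welfare

In this section the game is cyclic and responsive, the regularizers are arbitrary, and trajectories start fully mixed. The time average $\bar x(t)=t^{-1}\int_0^tx$ satisfies
$$\bar x_{i-1}(t)=p_{i-1}+\frac{z_i(t)-z_i(0)}{a_it}.\tag{10}$$

**Theorem 4.** *For every admissible $k$ with $0<k<\kappa$, there are unbounded trajectories of index $k$. Their time averages all have the same limit set, a closed polygon $P_k$ that avoids $p$ and does not depend on the regularizers. The time average of every other trajectory converges: to a strict Nash equilibrium if the index is $0$, and to $p$ otherwise.*

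Both this theorem and the next use an injectivity property of the flow.

**Lemma 8.** *Let $S,S'$ be sets of $r$ players, where $r$ is not admissible, and let $T>0$. With the coordinates outside $S$ fixed, the map $y_S\mapsto\phi_T(y)_{S'}$ is injective.*

*Proof.* Otherwise the difference of two distinct solutions has at least $n-r$ vanishing coordinates at time $0$, and at least $r$ at time $T$. Lemma 2 gives $r\ge U(0^+)\ge U(T^-)\ge r$, so $r$ would be admissible. ∎

*Proof of Theorem 4.* Cases 1 and 2 of Theorem 2 are immediate, using (10) in case 1. In case 3 with $k=\kappa$, relation (9) gives $L_m/t_m\to0$. Then $z(t)/t\to0$ by (8), so $\bar x(t)\to p$.

In case 3 with $k<\kappa$, relation (9) gives $t_m/L_m\to1/(\lambda_k-1)$. The translate
$$Z(s)=W\big(s-1/(\lambda_k-1)\big)$$
is defined for $s>0$ and satisfies $Z(\lambda_ks)=\lambda_kZ(s)$. By (8), the limit set of $z(t)/t$ is the closed curve $\{Z(s)/s:s>0\}$. This curve avoids $0$ and is piecewise affine in $1/s$. Formula (10) carries it to the polygon $P_k$.

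For existence, fix $R,T>0$ and let $S=\{2,\dots,k\}$. Let $\Phi(y)$ be obtained from $y$ by replacing its coordinates in $S$ with those of $\phi_T(y)$. By Lemma 8, $\Phi$ is injective. It is continuous and at bounded distance from the identity, so invariance of domain makes it a homeomorphism of $\mathbb R^n$.

The preimage of the first coordinate axis is an unbounded curve through $0$, so it contains a point of norm $R$. The solution from that point has at least $n-k$ vanishing coordinates at time $0$, and at least $k-1$ at time $T$. Hence $k\ge U(0^+)\ge U(T^-)\ge k-1$, and by parity $U=k$ on $(0,T)$. Letting $T\to\infty$ and using Lemma 2(d), we obtain a solution $z^R$ with $|z^R(0)|=R$ that stays in $\mathcal R_k$ for all $t>0$.

Suppose every $z^R$ is bounded. Restart each at a positive time where its norm is at least half of its supremum, and apply Lemma 4 with $R\to\infty$. The result is a bounded relay solution in $\mathcal R_k$ with infinitely many zeros in forward time, contrary to Lemma 3(b). ∎

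System (3) is continuous-time fictitious play written in payoff coordinates, so the $P_k$ are Shapley polygons in the sense of [9]. Only the first is reached from a set of positive measure.

**Theorem 5.** *Let $n\ge3$. The initial conditions with bounded trajectories have Lebesgue measure zero. For almost every initial condition:*

- *if $\Delta=1$, then $x(t)$ converges to one of the two strict Nash equilibria;*
- *if $\Delta=-1$, then $\omega(x)=\Gamma$ and the limit set of $\bar x(t)$ is $P_1$.*

*Proof.* If $\Delta=-1$, then $U\ge1$ and $U=3$ has positive probability under $p$, so $\kappa>1$. By Theorems 2 and 4, it suffices to show that two sets are null: the bounded trajectories, and the unbounded trajectories of index $k\ge2$.

*Step 1: bounded trajectories.* The field (2) has zero divergence. Apply Poincaré recurrence to the compact set of points whose forward orbit stays in a given closed ball. Almost every such point is recurrent, so by Theorem 2 it is $0$ or periodic.

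The difference of two distinct periodic solutions is almost periodic, so its count $U$ cannot drop. Hence $\pi$ is injective on the Borel set of periodic points. Since $n\ge3$, this set is null by Fubini's theorem.

*Step 2: an upper bound on expansion.* Let $r=1$ if $\Delta=1$ and $r=2$ if $\Delta=-1$, so that $r$ is not admissible. The entries of the exterior power $\Lambda^rD\phi_t(y)$ are the Jacobians of the maps in Lemma 8. These maps are injective, and $\phi_t$ moves points by $O(t)$. By change of variables, the integral of $\|\Lambda^rD\phi_t\|$ over any fixed cube is $O(t^r)$. Fatou's lemma gives
$$\liminf_{t\to\infty}t^{-r}\|\Lambda^rD\phi_t(y)\|<\infty\quad\text{for almost every }y.\tag{11}$$
We show that this limit is infinite along every unbounded trajectory of index $k\ge2$. Write $\lambda=\lambda_k\ge1$.

*Step 3: a lower bound on expansion.* The variational equation is
$$\dot\xi=\sum_ic_i(t)C_i\xi,\qquad C_i\xi=\xi_{i-1}e_i,\qquad c_i=a_iQ_{i-1}'(z_{i-1})>0.$$
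Give $\Lambda^r\mathbb R^n$ the basis $e_i$, or $e_i\wedge e_j$ with $i<j$. The generator $\hat C_i$ induced by $C_i$ replaces the index $i-1$ by $i$, and its entries are nonnegative. The only sign to check is for $r=2$ and $i=1$, where $e_j\wedge e_n\mapsto-e_j\wedge e_1=e_1\wedge e_j$. The sum $\sum_i\hat C_i$ is irreducible, since one or two tokens moving forward on a ring can reach any configuration.

By the Peano–Baker series, the $r$th exterior power of the transition matrix over a time interval is entrywise at least $I$. It is also entrywise nondecreasing in the functions $c_i\ge0$.

Choose $s_0\in(0,1)$ at which no coordinate of $W$ vanishes, and put $t_m'=t_m+L_ms_0$. Let $M$ be the time-ordered product of the matrices
$$\exp(\gamma C_i)=I+\gamma C_i,\qquad\gamma=a_i/|\dot W_{i-1}(s)|,$$
taken over all $i$ and all zeros $s$ of $W_{i-1}$ in $(s_0,\lambda s_0+1)$. Simultaneous zeros belong to nonadjacent players, so their factors commute. The matrix $\Lambda^rM$ dominates $I+\gamma_{\min}\sum_i\hat C_i$ and is therefore primitive. Let $\varrho$ be its Perron root and $\eta>0$ its Perron vector.

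On $[t_m',t_{m+1}']$, replace $c_i$ by zero except where $|z_{i-1}|\le K$. By (8), for large $m$ what remains is one window for each of the zeros above, of rescaled length tending to zero. On that window $\dot z_{i-1}\to\dot W_{i-1}(s)$, so the integral of $c_i$ tends to $\gamma\,(Q_{i-1}(K)-Q_{i-1}(-K))$. The truncated transition matrices thus tend to $M$ as first $m\to\infty$ and then $K\to\infty$.

Fix a small $\varepsilon>0$. By monotonicity, for large $m$ the exterior power of the true transition matrix maps $\eta$ to a vector at least $(\varrho-\varepsilon)\eta$. Together with (9), this gives constants $c,C>0$ with
$$\|\Lambda^rD\phi_t\|\ge c(\varrho-\varepsilon)^m,\qquad t\le C(\lambda+\varepsilon)^m\qquad\text{for }t\in[t_m',t_{m+1}'].$$
It remains to prove that $\varrho>\lambda^r$.

*Step 4: comparison of the rates.* Put $\xi=\dot W$ if $\lambda=1$. If $\lambda>1$, put $\xi=s\dot Z-Z$, with $Z$ the translate of $W$ from the proof of Theorem 4. In both cases $\xi$ is piecewise constant, and at a zero of coordinate $i-1$ of the wave, $\xi_i$ jumps by $\gamma\xi_{i-1}$. By self-similarity, the value of $\xi$ at the time corresponding to $s_0$ satisfies $M\xi=\lambda\xi$.

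Moreover, $\xi_i$ has the sign of coordinate $i-1$ of the wave. For $\lambda=1$ this is (3). For $\lambda>1$, evaluate $\xi_i$ at the zero of $Z_i$ lying between two consecutive zeros of $Z_{i-1}$. Thus $U(\xi)=k$.

If $r=1$, then $\xi$ has entries of both signs. So it is not a Perron vector, and $\lambda<\varrho$.

If $r=2$, order the eigenvalues of $M$ as $|\sigma_1|\ge|\sigma_2|\ge\cdots$. Primitivity gives $\varrho=|\sigma_1\sigma_2|$ and $|\sigma_2|>|\sigma_3|$. Also, $\eta$ is the exterior product of a basis of the invariant plane belonging to $\sigma_1,\sigma_2$. Since $k\ge3$, there are $i<j<l$ at which the signs of $\xi$ alternate. The coefficient
$$\xi_i\eta_{jl}-\xi_j\eta_{il}+\xi_l\eta_{ij}$$
of $\xi\wedge\eta$ is then nonzero, so $\xi$ lies outside that plane. Hence $\lambda<|\sigma_2|$ and $\lambda^2<\varrho$. ∎

These results determine long-run welfare. Let $V(x)=\sum_i\max_\alpha u_i(\alpha;x_{i-1})$, so that $V(p)$ is the welfare of the mixed equilibrium.

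**Corollary 1.** *Along every trajectory,*
$$\frac1t\int_0^t\sum_iu_i(x(s))\,ds=V(\bar x(t))+o(1).$$
*Suppose that $n\ge3$ and that, for each $i$, the functions $u_i(\alpha_0;\cdot)$ and $u_i(\alpha_1;\cdot)$ have slopes of opposite signs. Then for almost every initial condition, the lower limit of average welfare is at least $V(p)+\delta$, where $\delta>0$ depends only on the game. If $\Delta=-1$, it equals $\min_{P_1}V$.*

*Proof.* We have $u_i(x)=u_i(\alpha_1;x_{i-1})+x_i\dot z_i$, and
$$\int_0^tx_i\dot z_i=\int_{z_i(0)}^{z_i(t)}Q_i=\max\{z_i(t),0\}+o(t).$$
With (10) this gives the formula. Under the slope condition, $p$ is the unique minimizer of $V$. By Theorem 5, the limit set of $\bar x$ is almost always a strict equilibrium or $P_1$. These are compact sets that avoid $p$. ∎

The slope condition is that of [5, Theorem 5], which gives a non-strict welfare bound.

## 5 Examples

### 5.1 Matched-mismatched pennies

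In this four-player game from [5], two players try to match their predecessor and two try to mismatch. Here $\Delta=1$, $p_i=1/2$ and $\kappa=2$. Theorem 5 proves the numerical observation in [5] that almost all trajectories converge to a pure equilibrium. No admissible integer lies strictly between $0$ and $\kappa$, so by Theorem 4 every time average converges.

### 5.2 Asymmetric pennies

Each of $n$ players earns $1$ or $c>0$, depending on her own strategy, when she differs from her predecessor, and $0$ otherwise. Then
$$\Delta=(-1)^n,\qquad\kappa=n\,\frac{1+c^2}{(1+c)^2}.$$
For every odd $n\ge3$, every $c>0$ and all regularizers, almost every trajectory has limit set $\Gamma$. For replicator dynamics this was proved in [14] when $n=3$ and $c$ is large, and observed numerically for more players in [5].

For $n=5$, a second polygon $P_3$ occurs exactly when $\kappa>3$, that is, when $c+1/c>3$.

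For $c=1$ and $k<n/2$, the growth factor of the laps is $\lambda_k=\mu^2$, where $\mu>1$ solves $(1+\mu)^n=2^n\mu^{n-k}$. In Jordan's game, with $n=3$ and $k=1$, this gives $\mu=2+\sqrt5$.

## 6 Conclusions

In binary games of indegree at most one, the regularity of learning extends to the boundary of the strategy space. On responsive cycles of length at least three, that is where almost all trajectories go. Their limit behavior is governed by the number of unhappy players, and comparing this number with its mean at the mixed equilibrium yields all limit polygons of the time averages. Two questions remain open here: whether analyticity can be dropped from Theorem 3(a), and for which regularizers unbounded trajectories exist at the threshold $k=\kappa$.
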